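\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Was}{\mathsf{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}

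\title{Small Data Hurt Robustness Even under Isoperimetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn a robust classifier when each class satisfies \emph{isoperimetry}, the concentration hypothesis behind the law of robustness. Wu, Huang, and Zhang proved that robust learning in $\R^d$ can require $\exp(\Omega(d))$ samples, but their hard distributions are not concentrated. For Lipschitz images of a Gaussian, the standard source of isoperimetric data, $d^{O(L^2)}$ samples suffice whenever an $L$-Lipschitz function separates the classes. We show that isoperimetry alone gives no such guarantee. We construct two $1$-isoperimetric classes, separated by an $L$-Lipschitz function, on which every learner needs $d^{-1}\exp(\Omega(\min\{d,(L/\ln L)^4\}))$ samples. The construction has two consequences: i) the worst-case bound $\exp(\Omega(d))$, for both samples and parameters, holds for isoperimetric classes that are $d^{1/4}/\ln d$ standard deviations apart, and ii) an isoperimetric distribution can be far from every mixture of exponentially many log-Sobolev distributions, even if their constants may be larger by a factor of order $d/\ln^2 d$. Both follow from a new transport inequality for random flags over a finite field.
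\end{abstract}

\section{Introduction}

Robust models appear to need both many parameters and many samples. The law of robustness \citep{bln,bs} accounts for the parameters: a model with $p$ parameters that fits $n$ noisy samples in $\R^d$ has Lipschitz constant at least of order $\sqrt{nd/p}$, up to logarithms. Its hypothesis is that the inputs come from a mixture of a few isoperimetric distributions. A probability measure on $\R^d$ is \emph{$c$-isoperimetric} if every bounded $L$-Lipschitz function $f$ satisfies
\[
\Pr(|f(x)-\E f(x)|\ge t)\le 2\exp\Big(-\frac{dt^2}{2cL^2}\Big)\qquad\text{for all }t\ge0 .
\]
\citet{whz} dropped this hypothesis and also considered the number of samples. They showed that on some distributions a Lipschitz learner needs $\exp(\Omega(d))$ of them.

These results concern very different data. The hard distributions of \citet{whz} consist of exponentially many isolated points with unrelated labels. On a $1$-isoperimetric class, in contrast, every function with Lipschitz constant $L\ll\sqrt d$ is almost constant. With two such classes, a robust predictor is essentially described by two numbers, and the learner only has to tell the classes apart. It is natural to expect this to be much easier. We therefore ask:
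\begin{center}
\emph{Do small data still hurt robustness on the distributions for which the law of robustness holds?}
\end{center}
The usual examples support the optimistic view. If each class is a $1$-Lipschitz image of the Gaussian $N(0,I_d/d)$, then $d^{O(L^2)}$ samples suffice (Proposition~\ref{prop:gauss}). This is subexponential until $L$ reaches $\sqrt{d/\ln d}$, where isoperimetry has almost no content left. We show that general isoperimetric classes behave differently. The exponent can be as large as $L^4$, up to logarithms, so the worst case is reached already at $L\approx d^{1/4}$.

\textbf{Notations.} All norms and Lipschitz constants are Euclidean. For a distribution $\cD$ of pairs $(x,y)$, the population error of $f$ is $\cL_\cD(f)=\E(f(x)-y)^2$. Labels are $\pm1$, so the zero function has error $1$. A learning algorithm $\cA$ may be randomized and maps a sample $S$ of size $n$ to a measurable function $\cA(S):\R^d\to\R$. We write $\Was_1,\Was_2$ for the Wasserstein distances, $\KL$ for relative entropy, and $\odot$ for the coordinatewise product. For $g\ge0$ we put $\Ent(g)=\E[g\ln g]-\E g\ln\E g$. The symbols $c_0,C,C_1,C_2$ denote positive absolute constants.

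\subsection{Our results}

Our results are two-fold: a) isoperimetry does not remove the exponential cost of robust learning (Section~\ref{sec:main}), and b) isoperimetric data need not resemble the output of any smooth generator (Section~\ref{sec:generator}).

\medskip\noindent\textbf{Small data hurt robustness under isoperimetry.}
The first result applies to every algorithm, whatever its running time and whether or not its output is Lipschitz.

\medskip\noindent\textbf{Theorem A (informal version of Theorem~\ref{thm:main}).}
\emph{There is a family of binary tasks in the unit ball of $\R^d$ such that:
\begin{itemize}
\item[1.] In each task, both classes are $1$-isoperimetric.
\item[2.] In each task, some $L$-Lipschitz function has population error $0$.
\end{itemize}
Every algorithm $\cA$ that uses $n$ samples satisfies}
\[
\E_S[\cL_\cD(\cA(S))]\le\tfrac12\ \text{ for all tasks }\cD\quad\Rightarrow\quad
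n\ge\frac1{4d}\exp\Big(\Omega\Big(\min\Big\{d,\frac{L^4}{\ln^4L}\Big\}\Big)\Big).
\]

\begin{remark}[The law of robustness is in force on these tasks]
Take $L=d^{1/4}\ln d$. Every $L$-Lipschitz function is then within $0.01$ of a constant on each class, except with probability $\exp(-\Omega(\sqrt d/\ln^2d))$. Nevertheless $\exp(\Omega(d))$ samples are needed. A smoothly parametrized model class that serves all the tasks also needs $\exp(\Omega(d))$ parameters (Corollary~\ref{cor:params}).
\end{remark}

\noindent\textbf{Isoperimetric data may have no smooth generator.}
Isoperimetry is usually verified through a log-Sobolev inequality with constant $O(1/d)$. Our second result shows that this route misses some isoperimetric distributions, even if approximation and very large mixtures are allowed.

\medskip\noindent\textbf{Theorem B (informal version of Theorem~\ref{thm:lsi}).}
\emph{There is a $1$-isoperimetric distribution $\mu$ on a ball of radius $R=\Theta(d^{-1/4}/\ln d)$ in $\R^d$ with the following property. If $\rho$ is a mixture of at most $e^{c_0d}$ distributions with log-Sobolev constant $\Lambda$, then}
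\[
\Was_1(\mu,\rho)\le R/100\quad\Rightarrow\quad\Lambda\ge\Omega(1/\ln^2d).
\]

\noindent\textbf{Difference between our results and \citet{whz}.}
For a class that is uniform on a packing, some $1$-Lipschitz function fluctuates by about the packing distance. The margin guaranteed by such a construction is therefore $O(1)$ times the concentration width. In Theorem A this ratio is at least $\sqrt d/L$. Our lower bound also holds for unrestricted learners, on tasks where a perfect Lipschitz predictor exists. On the other hand, \citet{whz} allow every norm and every $L$, while we treat the Euclidean norm and need $L$ to grow with $d$. We do not settle the case of $1$-isoperimetric classes with $L=O(1)$.

\medskip\noindent\textbf{Practical implications.}
Separation between classes \citep{yang} and concentration within classes \citep{seddik} are both used to model real data. Even together, they do not give the sample complexity of a smooth generative model. A guarantee of that strength must use some further property of the data.

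\section{Related Work}

\textbf{Robust interpolation problem.}
\citet{bln} conjectured the law of robustness for two-layer networks. \citet{bs} proved it for smoothly parametrized classes under isoperimetry, and \citet{whz} gave distribution-free bounds. Recent work treats two-layer networks with arbitrary weights \citep{shmalo}, log-concave covariates \citep{peter}, stable classifiers \citep{vonberg}, and the robust generalization gap \citep{more}. These papers bound the smoothness of models that fit the training set. We keep the isoperimetric data model and ask when the population error can be small.

\medskip\noindent\textbf{Sample complexity of robust learning.}
\citet{schmidt} found a polynomial gap between standard and robust sample complexity for Gaussian classes. Our starting point is the following worst-case bound.

\begin{theorem}[Theorem 4.3 of \citet{whz}]
Fix a norm on $\R^d$, a noise level $\sigma^2\in(0,1/2]$ and $\epsilon\in(0,1/2)$. For every algorithm $\cA$ with $L$-Lipschitz output there is a distribution $\cD$, with inputs in the unit ball and noise level $\sigma^2$, such that
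\[
n<\frac12\Big(\frac{2L}{1-2\epsilon}\Big)^d\quad\Rightarrow\quad\E_S[\cL_\cD(\cA(S))]\ge\sigma^2+\min\{\epsilon,1/4\}.
\]
\end{theorem}

\citet{li} proved an exponential lower bound on network size for robust generalization, again with data on a grid. On the positive side, \citet{bpr} derived robust learners from coverings of the family of distributions. \citet{bk} and \citet{lmv} use polynomial approximation to learn Lipschitz functions and robust classifiers under log-concavity assumptions. We know of no earlier exponential sample lower bound for isoperimetric classes whose margin is polynomially larger than their concentration width.

\medskip\noindent\textbf{Concentration and log-Sobolev inequalities.}
A log-Sobolev inequality implies the transport inequality of \citet{talagrand}, by \citet{ov}, and the latter implies Gaussian concentration. These implications can be reversed under a suitable curvature bound \citep{milman}. \citet{cg} gave a measure on the line that satisfies the transport inequality and no log-Sobolev inequality. A one-dimensional example is within its concentration width of a point mass, so it cannot give a separation that survives approximation, as Theorem B does.

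Flags over finite fields are standard examples of high-dimensional expanders, on which \citet{dh} prove Chernoff-type bounds. We need Gaussian tails for all Euclidean Lipschitz functions over a field of fixed size. Our recursion borrows the device of averaging over many cuts from the bisection method for spin systems \citep{cesi,bcc}. Truncating a density to prove a transport inequality also appears in \citet{cg}.

\section{An Exponential Lower Bound under Isoperimetry}\label{sec:main}

This section constructs the hard tasks. Proofs not given here are in Appendix~\ref{app:proofs}, and the standard facts (F1)--(F6) are listed in Appendix~\ref{app:facts}.

\begin{definition}
An \emph{$L$-robust isoperimetric task} is a distribution $\cD$ on $\{x\in\R^d:\|x\|\le1\}\times\{-1,1\}$ such that $y$ is uniform, both conditional laws of $x$ given $y$ are $1$-isoperimetric, and $\cL_\cD(f)=0$ for some $L$-Lipschitz $f:\R^d\to[-1,1]$.
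\end{definition}

\subsection{A sparse random vector with Gaussian concentration}

\textbf{Motivation.}
Consider a concentrated random vector with $s$ nonzero coordinates of constant size. Suppose that it has $e^H$ possible supports, and that each fixed coordinate is nonzero with probability $e^{-\ell}$. A random projection embeds it in dimension $d\approx H$. If we multiply its coordinates by secret signs and by the label, the label stays hidden until some coordinate repeats, which takes about $e^\ell/s$ samples. The resulting task has $L^2\approx H/s$. Choosing the $s$ coordinates independently gives $H\approx s\ell$, and hence $\ell\approx L^2$.

To do better, the coordinates must share their randomness. But information that is shared by many coordinates tends to survive small perturbations, and this destroys concentration. A chain of $m$ nested subspaces avoids the conflict. It has $s\approx m$ and $H\approx\ell\approx m^2$, so $\ell\approx L^4$.

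\medskip\noindent\textbf{The flag measure.}
Fix $q=4096$. For $m\ge1$, let $V_1\subset\dots\subset V_m$ be a uniformly random complete flag in $\F_q^{m+1}$, with $\dim V_i=i$. Let $u_1,\dots,u_m$ be independent and uniform on $[0,1]$, and independent of the flag. Take a real Euclidean space with an orthonormal basis $(e_U)$ indexed by the subspaces $U$ of $\F_q^{m+1}$, and define
\[
\nu_m=\text{the law of }\ \sum_{i=1}^m u_i\,e_{V_i}.
\]
Let $\nu_0$ be a point mass. The support of $\nu_m$ has squared diameter at most $2m$. Almost surely the vector determines the flag, so we regard the $V_i$ as random variables under $\nu_m$.

Given $V_a$, the lower part of the flag is a uniform flag in $V_a$, and the upper part is an independent uniform flag in $\F_q^{m+1}/V_a$. Thus $(V_i)$ is a Markov chain, and
\begin{equation}\label{eq:split}
\nu_m(\,\cdot\mid V_a)\ \text{ is isometric to }\ \nu_{a-1}\otimes\mathrm{Unif}[0,1]\otimes\nu_{m-a}.
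\end{equation}
For a probability measure $\mu$ on a Euclidean space, let $T(\mu)$ be the smallest constant such that
\[
\Was_2^2(\mu',\mu)\le T(\mu)\,\KL(\mu'\|\mu)\qquad\text{for all probability measures }\mu'.
\]
A bound on $T(\mu)$ gives Gaussian tails for Lipschitz functions, by (F4). Write $T_m=T(\nu_m)$.

\medskip\noindent\textbf{Challenge.}
The transport inequalities for Markov chains of \citet{marton} and \citet{samson} require that chains started at different states can be coupled quickly. This fails here, since flags through $U$ and $U'$ cannot agree again below level $\dim(U+U')$. What we have instead is decay of correlations in $L^2$. The following estimate is classical, and we include its short proof in the appendix.

\begin{lemma}\label{lem:mix}
For $1\le a<a'\le m$ and all real functions $f,h$,
\[
|\cov(f(V_a),h(V_{a'}))|\le 63^{-(a'-a)}\sqrt{\var f(V_a)\,\var h(V_{a'})}.
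\]
\end{lemma}

For densities of size at most $2e^w$, this makes levels at distance $w$ behave as if they were independent. Call $a_1<\dots<a_k$ in $\{1,\dots,m\}$ a \emph{$(k,w)$-system of cuts} if $w\ge1$ is an integer, $2\le k\le2^w$, and $a_{j+1}-a_j\ge w$ for all $j<k$.

\begin{lemma}\label{lem:entropy}
Let $a_1,\dots,a_k$ be a $(k,w)$-system of cuts, and let $g\le2e^w$ be a probability density with respect to $\nu_m$. Then
\[
\sum_{j=1}^k\Ent\big(\E[g\mid V_{a_j}]\big)\le\frac32\Ent(g).
\]
\end{lemma}

So some cut carries only a small part of the entropy, and the rest can be transported inside the smaller flags of \eqref{eq:split}. Mass at which the density exceeds $e^w$ is handled directly. Each unit of it contributes at least $w$ to the entropy and can be moved anywhere at cost $2m$. Combining the two cases gives a recursion.

\begin{lemma}\label{lem:step}
Let $a_1,\dots,a_k$ be a $(k,w)$-system of cuts, and let $T'=\max_j\max\{1,T_{a_j-1},T_{m-a_j}\}$. Then
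\[
T_m\le\max\Big\{\frac{T'}{\big(1-\sqrt{3/(2k)}\big)^2},\ \frac{4m}{w}\Big\}.
\]
\end{lemma}

With about $\ln^2m$ cuts, the losses over the $O(\ln m)$ levels of the recursion multiply to a constant. This yields our main technical result.

\begin{theorem}[Transport inequality for random flags]\label{thm:flag}
There is an absolute constant $C_1\ge1$ such that $T(\nu_m)\le C_1\ln^2m$ for all $m\ge2$.
\end{theorem}

\subsection{A sample complexity lower bound for isoperimetric classes}\label{sec:tasks}

\textbf{The hard tasks.}
Let $r,b\ge1$ be integers with
\begin{equation}\label{eq:dim}
d\ge5000\,br^2,
\end{equation}
and put $s=br$. Take $b$ independent samples from $\nu_{3r-1}$, and keep only the levels $r+1,\dots,2r$ of each. This gives the random vector
\[
Z=\sum_{j=1}^b\sum_{i=r+1}^{2r}u_{j,i}\,e_{(j,V^j_i)}\in\R^{\cI},\qquad
\cI=\{(j,U):1\le j\le b,\ U\subset\F_q^{3r},\ r<\dim U\le2r\}.
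\]
We call the set of $s$ indices in this sum the \emph{active set}. There are at most $q^{9br^2}$ possible active sets, since a flag is determined by an ordered basis. For $r\le i\le 2r$ there are at least $q^{i(3r-i)}\ge q^{2r^2}$ subspaces of dimension $i$, so
\begin{equation}\label{eq:rare}
\Pr(a\text{ is active})\le q^{-2r^2}\qquad\text{for every }a\in\cI.
\end{equation}
By Theorem~\ref{thm:flag}, (F1) and (F2), the law of $Z$ has transport constant at most $\tau:=C_1\ln^2(3r)$.

The next lemma is the usual restricted isometry argument \citep{bddw}.

\begin{lemma}\label{lem:rip}
Under \eqref{eq:dim} there is a linear map $A:\R^\cI\to\R^d$ such that $\frac12\|z\|\le\|Az\|\le\frac32\|z\|$ for every $z$ supported on a union of two possible active sets.
\end{lemma}

Fix such a map, and put $\kappa=1/(3\sqrt{\tau d})$. Let $\widetilde Z$ have the law of $Z$ conditioned on the event $\sum_{j,i}u_{j,i}\ge s/2$. This event has probability $1/2$ and is independent of the flags. For $\theta\in\{-1,1\}^\cI$, let $\cD_\theta$ be the law of $(x,y)$, where
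\[
y\text{ is a uniform sign independent of }\widetilde Z,\qquad x=\kappa\,y\,A(\theta\odot\widetilde Z).
\]

\begin{lemma}\label{lem:task}
Every $\cD_\theta$ is an $18\sqrt{\tau d/s}$-robust isoperimetric task.
\end{lemma}

\begin{lemma}\label{lem:hide}
For every algorithm $\cA$ and every $n$, there is $\theta$ such that
\[
\E_{S\sim\cD_\theta^n}[\cL_{\cD_\theta}(\cA(S))]\ge1-ns\,q^{-2r^2}.
\]
\end{lemma}

Choosing $r$ as large as $L$ and $d$ permit gives the main theorem.

\begin{theorem}[Sample complexity lower bound under isoperimetry]\label{thm:main}
There are absolute constants $c_0,C>0$ such that the following holds. Let $d,L\ge C$, and put
\[
N(d,L)=\frac1d\exp\Big(c_0\min\Big\{d,\frac{L^4}{\ln^4L}\Big\}\Big).
\]
There is a finite family $(\cD_\theta)$ of $L$-robust isoperimetric tasks in $\R^d$ such that, for every algorithm $\cA$ and every $\epsilon\in(0,1)$,
\[
n\le\epsilon\,N(d,L)\quad\Rightarrow\quad\max_\theta\ \E_{S\sim\cD_\theta^n}[\cL_{\cD_\theta}(\cA(S))]\ge1-\epsilon .
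\]
\end{theorem}

\begin{proof}
Let $C_2=1800\sqrt{C_1}$, and choose
\[
r=\Big\lfloor\min\Big\{\sqrt{d/5000},\ \Big(\frac{L}{2C_2\ln L}\Big)^2\Big\}\Big\rfloor,\qquad b=\Big\lfloor\frac d{5000\,r^2}\Big\rfloor .
\]
For large $C$ we have $r,b\ge1$ and $3r\le L^2$. Condition \eqref{eq:dim} holds, and $d\le10^4br^2$. Hence
\[
18\sqrt{\tau d/s}\le C_2\sqrt r\,\ln(3r)\le2C_2\sqrt r\,\ln L\le L,
\]
and by Lemma~\ref{lem:task} the tasks are $L$-robust. Since $r$ is at least half of the minimum that defines it, and $s\le d$, we have $q^{2r^2}/s\ge N(d,L)$ for small $c_0$. Lemma~\ref{lem:hide} finishes the proof.
\end{proof}

\begin{remark}[Constant margin]
Dividing the inputs by $\frac32\kappa\sqrt s$ keeps them in the unit ball and makes the perfect predictor $9$-Lipschitz. For $r=\lfloor\sqrt{d/5000}\rfloor$ the classes become $O(\sqrt d\ln^2d)$-isoperimetric. So $\exp(\Omega(d))$ samples are needed at constant margin, although $1$-Lipschitz functions fluctuate by only $O(d^{-1/4}\ln d)$ on each class.
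\end{remark}

A small model class can be learned from few samples, so the theorem also bounds model size. We use the parametrization assumption of \citet{bs} and \citet{whz}.

\begin{corollary}\label{cor:params}
Let $\cF=\{f_w:w\in\cW\}$ consist of functions $\R^d\to[-1,1]$, where $\cW\subset\R^p$ has diameter at most $W$ and $\sup_x|f_w(x)-f_{w'}(x)|\le J\|w-w'\|$. If for every task of Theorem~\ref{thm:main} some $f\in\cF$ has population error at most $1/2$, then
\[
p\ln(1+64WJ)\ge\frac1{128}\Big\lfloor\frac{N(d,L)}8\Big\rfloor .
\]
\end{corollary}

For comparison, a routine combination of Hermite truncation and covering shows that Gaussian generators cannot produce such tasks.

\begin{proposition}\label{prop:gauss}
Let $d\ge2$ and $L\ge1$. Consider the $L$-robust isoperimetric tasks whose classes are the laws of $G_{1}(\xi)$ and $G_{-1}(\xi)$, where $\xi\sim N(0,I_d/d)$ and $G_{\pm1}$ are unknown $1$-Lipschitz maps into the unit ball. An algorithm with $L$-Lipschitz output attains expected error at most $1/2$ on all of them with $d^{O(L^2)}$ samples.
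\end{proposition}

At $L=d^{1/4}\ln d$, generated classes thus need at most $\exp(O(\sqrt d\ln^3d))$ samples, while general isoperimetric classes need $\exp(\Omega(d))$.

\medskip\noindent\textbf{Tightness of our bound.}
The Rademacher bound of \citet[Lemma 3.8]{whz} shows that $\exp(O(d\ln L))$ samples suffice for every distribution on the unit ball. For $d^{1/4}\ln d\le L\le\sqrt d$, the exponent in Theorem~\ref{thm:main} is therefore optimal up to a factor $O(\ln d)$. For smaller $L$ we have no matching upper bound. Our lower bound exceeds $d^{O(L^2)}$ once $L^2/\ln^4L\gg\ln d$, and it is vacuous for constant $L$.

\section{Isoperimetric Data May Have No Smooth Generator}\label{sec:generator}

Section~\ref{sec:main} separates isoperimetric classes from generated ones through their sample complexity. We now separate the distributions themselves. A probability measure $\rho$ on $\R^d$ has \emph{log-Sobolev constant at most $\Lambda$} if
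\[
\Ent_\rho(f^2)\le2\Lambda\,\E_\rho\|\nabla f\|^2
\]
for all bounded smooth Lipschitz $f$. The idea is to apply this inequality to each coordinate of $Z$. An active coordinate carries entropy of order $r^2\approx d$, but its gradient has only constant size.

\begin{theorem}\label{thm:lsi}
There are absolute constants $c_0,C>0$ such that, for every $d\ge C$, there is a probability measure $\mu$ on a ball of radius $R=\Theta(d^{-1/4}/\ln d)$ in $\R^d$ with the following properties:
\begin{itemize}
\item[1.] $T(\mu)\le1/(4d)$. In particular, $\mu$ is $1$-isoperimetric.
\item[2.] If $\rho=\sum_{j=1}^k\alpha_j\rho_j$ is a mixture of $k\le e^{c_0d}$ measures with log-Sobolev constant at most $\Lambda$, and $\Was_1(\mu,\rho)\le R/100$, then $\Lambda\ge c_0/\ln^2d$.
\end{itemize}
\end{theorem}

\begin{proof}
Use the construction of Section~\ref{sec:tasks} with $b=1$ and $r=\lfloor\sqrt{d/5000}\rfloor$. Let $\mu$ be the law of $\kappa AZ$, without conditioning, and let $R=\frac32\kappa\sqrt r$. By Lemma~\ref{lem:rip} and (F2), $T(\mu)\le\frac94\kappa^2\tau=1/(4d)$. Together with (F4), this proves the first property. For the second, choose $c_0$ so small that $k\le q^{r^2/2}$.

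\emph{Decoding.} The map $\kappa Az\mapsto z$ is well defined and $(2/\kappa)$-Lipschitz on the support of $\mu$. Extend it to $\R^d$ by Kirszbraun's theorem, and compose with the projection onto the ball of radius $\sqrt r$. This gives a $(2/\kappa)$-Lipschitz map $\Psi:\R^d\to\R^\cI$ with $\Psi(\kappa AZ)=Z$ and $\|\Psi\|^2\le r$. Define
\[
F_a=\min\{1,(\Psi_a-\tfrac14)_+\},\qquad K_a=\{x:\Psi_a(x)\ge\tfrac14\}\qquad(a\in\cI).
\]
The vector $F=(F_a)$ is $(2/\kappa)$-Lipschitz, $\|F\|^2\le r$, and each point lies in at most $16r$ of the closed sets $K_a$.

\emph{Upper bound on the entropy.} A mollification of $F_a$ at scale $\delta$ has gradient at most $2/\kappa$, and it vanishes at distance more than $\delta$ from $K_a$. Applying the log-Sobolev inequality and letting $\delta\to0$ gives $\Ent_{\rho_j}(F_a^2)\le8\Lambda\kappa^{-2}\rho_j(K_a)$. Therefore
\begin{equation}\label{eq:upper}
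\sum_j\alpha_j\sum_a\Ent_{\rho_j}(F_a^2)\le128\,\Lambda r/\kappa^2 .
\end{equation}

\emph{Lower bound on the entropy.} Put $v_{j,a}=\E_{\rho_j}F_a^2\in[0,1]$. Let $B$ be the set of indices $a$ with $v_{j,a}\ge q^{-r^2/2}$ for some $j$. Since $\sum_av_{j,a}\le r$, we have $|B|\le krq^{r^2/2}\le rq^{r^2}$. By \eqref{eq:rare}, the active set meets $B$ with probability at most $rq^{-r^2}\le1/2$.

Let $\phi=(\sum_{a\notin B}F_a^2)^{1/2}$, which is $(2/\kappa)$-Lipschitz. With probability at least $1/4$, the active set misses $B$ and the $r$ amplitudes sum to at least $r/2$. In that case the $r$ active values $F_a(\kappa AZ)$ sum to at least $r/4$, so $\phi(\kappa AZ)\ge\sqrt r/4$. Hence $\E_\mu\phi\ge\sqrt r/16$, and
\[
\E_\rho\phi\ge\frac{\sqrt r}{16}-\frac2\kappa\cdot\frac R{100}\ge\frac{\sqrt r}{32},\qquad
\sum_j\alpha_j\sum_{a\notin B}v_{j,a}=\E_\rho\phi^2\ge\frac r{1024}.
\]
Now $\Ent_{\rho_j}(F_a^2)=\E_{\rho_j}[F_a^2\ln F_a^2]+v_{j,a}\ln(1/v_{j,a})$. Pointwise, $\sum_aF_a^2\ln F_a^2\ge-16r/e\ge-6r$. The terms $v_{j,a}\ln(1/v_{j,a})$ are nonnegative, and for $a\notin B$ they are at least $4r^2v_{j,a}$, because $\ln q\ge8$. For large $d$ this gives
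\[
\sum_j\alpha_j\sum_a\Ent_{\rho_j}(F_a^2)\ge\frac{r^3}{256}-6r\ge\frac{r^3}{512}.
\]
Comparing with \eqref{eq:upper}, we obtain $\Lambda\ge2^{-16}\kappa^2r^2=2^{-16}r^2/(9\tau d)\ge c_0/\ln^2d$.
\end{proof}

A $\Gamma$-Lipschitz image of $N(0,I_D/d)$ has log-Sobolev constant at most $\Gamma^2/d$, whatever the latent dimension $D$. So if a mixture of $e^{c_0d}$ such generators comes within $R/100$ of $\mu$, one of them has $\Gamma=\Omega(\sqrt d/\ln d)$, although $\mu$ is as concentrated as a $1$-Lipschitz image.

\section{Conclusions}

We showed that the exponential cost of robust learning persists on isoperimetric data whose margin is polynomially larger than their concentration width. The hard distributions come from random flags. They satisfy a Gaussian transport inequality, yet they are far from all large mixtures of distributions with comparable log-Sobolev constants. Two questions remain open: whether $L^4$ is the true exponent, and whether polynomially many samples suffice for all $O(1)$-robust isoperimetric tasks.

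\appendix

\section{Missing proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:mix}}
\begin{proof}
Let $\lambda_a$ be the maximal correlation between $V_a$ and $V_{a+1}$. Equivalently, it is the norm on mean-zero functions of the conditional expectation from either level to the other. Put $V_0=\{0\}$ and $\lambda_0=0$. By the Markov property, it suffices to prove $\lambda_a\le1/63$ for $1\le a<m$.

Call two subspaces of dimension $a$ neighbors if their intersection has dimension $a-1$, or equivalently if their sum has dimension $a+1$. Let $Q$ be the operator that averages over neighbors. Let $P^\uparrow$ be the walk on level $a$ that passes to a uniform superspace of dimension $a+1$ and then to a uniform hyperplane of it. Let $P^\downarrow$ be the analogous walk through level $a-1$. In either walk each neighbor is reached in exactly one way, so
\[
P^\uparrow=\alpha I+(1-\alpha)Q,\qquad P^\downarrow=\alpha'I+(1-\alpha')Q,
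\]
where $\alpha=(q-1)/(q^{a+1}-1)\le q^{-a}$ and $\alpha'\in[0,1]$.

Let $f(V_a)$ have mean $0$ and variance $1$. Since $\langle f,Qf\rangle\le1$,
\[
\langle f,Qf\rangle\le\langle f,P^\downarrow f\rangle=\E\big(\E[f\mid V_{a-1}]\big)^2\le\lambda_{a-1}^2 .
\]
It follows that $\E(\E[f\mid V_{a+1}])^2=\langle f,P^\uparrow f\rangle\le q^{-a}+\lambda_{a-1}^2$. By induction, $\lambda_a^2\le\sum_{i\ge1}q^{-i}=1/4095\le63^{-2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}
\begin{proof}
The function $\varphi(t)=t\ln t-t+1$ satisfies $\varphi(1)=\varphi'(1)=0$ and $\varphi''\ge1/(2e^w)$ on $(0,2e^w]$. Since $\Ent(g)=\E\varphi(g)$, we get
\begin{equation}\label{eq:var}
\var(g)\le4e^w\Ent(g).
\end{equation}
Put $g_j=\E[g\mid V_{a_j}]$ and $h_j=\E[g\mid V_{a_1},\dots,V_{a_j}]$. For $j\ge2$, both $h_{j-1}$ and $g_j$ are conditional expectations of $h_j$, and they are positive wherever $h_j$ is. Jensen's inequality under the measure $h_j\nu_m$ gives
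\[
\Ent(h_{j-1})+\Ent(g_j)-\Ent(h_j)=\E\Big[h_j\ln\frac{h_{j-1}g_j}{h_j}\Big]\le\ln\E[h_{j-1}g_j].
\]
By the Markov property, $\E[h_{j-1}g_j]=\E[g_{j-1}g_j]=1+\cov(g_{j-1},g_j)$. Conditional expectation does not increase variance. So by Lemma~\ref{lem:mix} and \eqref{eq:var}, the right-hand side above is at most $4(e/63)^w\Ent(g)$.

Sum over $j=2,\dots,k$, and use $h_1=g_1$, $\Ent(h_k)\le\Ent(g)$ and $k\le2^w$. This gives
\[
\sum_{j=1}^k\Ent(g_j)\le\big(1+4(2e/63)^w\big)\Ent(g)\le\tfrac32\Ent(g).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
We may assume $T'<\infty$. Write $\nu=\nu_m$, $\beta=\sqrt{3/(2k)}<1$ and $T''=T'/(1-\beta)^2$. For a probability density $g$ we have $\KL(g\nu\|\nu)=\Ent(g)$.

\emph{Case a): $g\le2e^w$.}
By Lemma~\ref{lem:entropy}, there is a cut $a=a_j$ for which $g'=\E[g\mid V_a]$ satisfies $\Ent(g')\le\beta^2\Ent(g)$. The variable $V_a$ has the same law under $g\nu$ and $g'\nu$. Given $V_a$, the measure $g'\nu$ coincides with $\nu(\cdot\mid V_a)$, whose transport constant is at most $T'$ by \eqref{eq:split}, (F1) and (F3). Couple the two conditional laws optimally for each value of $V_a$. The chain rule for relative entropy gives
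\[
\Was_2^2(g\nu,g'\nu)\le T'\big(\Ent(g)-\Ent(g')\big)\le T'\Ent(g).
\]
Since $g'\le2e^w$, this step can be repeated. We obtain densities $g^{(0)}=g,g^{(1)},\dots$ with
\[
\Ent(g^{(i)})\le\beta^{2i}\Ent(g),\qquad\Was_2(g^{(i)}\nu,g^{(i+1)}\nu)\le\beta^i\sqrt{T'\Ent(g)}.
\]
By Pinsker's inequality, $g^{(i)}\nu\to\nu$ in total variation. The support is bounded, so the convergence also holds in $\Was_2$. Summing the geometric series gives $\Was_2^2(g\nu,\nu)\le T''\Ent(g)$.

\emph{Case b): general $g$.}
Put $\bar g=\min\{g,e^w\}$ and $\eta=\E(g-\bar g)$. The function $\varphi(t)=t\ln t-t+1$ is nonnegative and has $\varphi'\ge w$ on $[e^w,\infty)$. Hence
\begin{equation}\label{eq:trunc}
\Ent(g)=\E\varphi(g)\ge\E\varphi(\bar g)+\eta w .
\end{equation}
If $\eta\ge1/2$, then $\Was_2^2(g\nu,\nu)\le2m\le(4m/w)\Ent(g)$.

If $\eta<1/2$, then $g_0=\bar g/(1-\eta)$ is a probability density bounded by $2e^w$, and
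\[
(1-\eta)\Ent(g_0)=\E[\bar g\ln\bar g]-(1-\eta)\ln(1-\eta)\le\E[\bar g\ln\bar g]+\eta=\E\varphi(\bar g).
\]
The measure $g\nu$ is a mixture of $g_0\nu$, with weight $1-\eta$, and another probability measure on the support of $\nu$. By convexity of $\Was_2^2$, case a) and \eqref{eq:trunc},
\[
\Was_2^2(g\nu,\nu)\le T''\,\E\varphi(\bar g)+2m\eta\le\max\{T'',2m/w\}\,\Ent(g).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flag}}
\begin{proof}
The measure $\nu_1$ is uniform on a star with $q+1$ legs of length $1$. Walking out and back along each leg at unit speed presents it as a $1$-Lipschitz image of $\mathrm{Unif}[0,2(q+1)]$. So $T_1<\infty$ by (F2) and (F3), and clearly $T_0=0$. For $m\ge2$, the levels $1,2$ form a $(2,1)$-system of cuts. By Lemma~\ref{lem:step} and induction, every $T_m$ is finite. Put $m_0=36^2$, and let $T_*=\max\{1,T_1,\dots,T_{m_0}\}$, an absolute constant.

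Fix $M>m_0$ and put $K=\lceil\ln^2M\rceil\ge36$. For $m_0<m\le M$, choose
\[
k=\min\{K,\lfloor\sqrt m\rfloor\}\ge36,\qquad w=\Big\lfloor\frac m{3k}\Big\rfloor,\qquad a_j=\lceil m/3\rceil+(j-1)w\quad(1\le j\le k).
\]
Then $w\ge m/(6k)\ge\sqrt m/6\ge\log_2\sqrt m$, so $k\le2^w$. Both $a_j-1$ and $m-a_j$ lie in $[0,2m/3]$. Thus the $a_j$ form a $(k,w)$-system of cuts, and $4m/w\le24K$. Using $(1-\beta)^{-2}\le e^{4\beta}$ for $0\le\beta\le1/2$, we also have
\[
\big(1-\sqrt{3/(2k)}\big)^{-2}\le\exp\Big(\frac5{\sqrt k}\Big)\le\exp\Big(\frac5{\ln M}+\frac{10}{m^{1/4}}\Big).
\]
By Lemma~\ref{lem:step}, the numbers $\widetilde T_m=\max\{T_m,24K\}$ therefore satisfy
\[
\widetilde T_m\le\exp\Big(\frac5{\ln M}+\frac{10}{m^{1/4}}\Big)\widetilde T_{m'}\qquad\text{for some }m'\le2m/3 .
\]
Start at $m=M$ and apply this until the index is at most $m_0$. There are at most $3\ln M$ steps, and the sum of $m^{-1/4}$ over them is at most $m_0^{-1/4}/(1-(2/3)^{1/4})\le2$. Hence $T_M\le e^{35}\max\{T_*,24K\}$, which proves the theorem.
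\end{proof}

\subsection{Proof of Lemma~\ref{lem:rip}}
\begin{proof}
Let $A$ have independent $N(0,1/d)$ entries. A union of two active sets has at most $2s\le d/16$ elements. By (F5) with $t=\sqrt d/4$, the corresponding columns have all singular values in $[1/2,3/2]$, except with probability $2e^{-d/32}$. There are at most $q^{18br^2}\le e^{150br^2}$ such unions, and $d/32\ge156\,br^2$ by \eqref{eq:dim}. So the total failure probability is less than $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:task}}
\begin{proof}
For each $y$, the map $z\mapsto\kappa yA(\theta\odot z)$ is $\frac32\kappa$-Lipschitz on the support of $Z$, by Lemma~\ref{lem:rip}. By the second part of (F4), every $1$-Lipschitz $f$ satisfies
\[
\Pr\big(|f(x)-\E[f(x)\mid y]|\ge t\ \big|\ y\big)\le2\exp\Big(-\frac{t^2}{18\kappa^2\tau}\Big)=2e^{-dt^2/2}.
\]
So both classes are $1$-isoperimetric. Moreover $\|x\|\le\frac32\kappa\sqrt s\le1$.

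Let $z,z'$ be in the support of $\widetilde Z$. Each has at most $s$ nonzero coordinates, which are positive and sum to at least $s/2$. Hence $\|z\|^2,\|z'\|^2\ge s/4$ and $\|z+z'\|^2\ge s/2$. Two inputs with opposite labels are therefore at distance
\[
\kappa\|A(\theta\odot(z+z'))\|\ge\frac\kappa2\sqrt{s/2}\ge\Delta:=\frac{\kappa\sqrt s}3 .
\]
Let $X_+$ be the support of the positive class. The function $\max\{-1,\,1-2\,\mathrm{dist}(x,X_+)/\Delta\}$ has error $0$, and its Lipschitz constant is at most $2/\Delta=18\sqrt{\tau d/s}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hide}}
\begin{proof}
Draw $\theta$ uniformly. Generate the sample from $(\widetilde Z_i,y_i)_{i\le n}$, and a test pair $(x,y)$ from $(\widetilde Z,y)$, all independent. Let $I$ be the active set of $\widetilde Z$, and let $\mathcal E$ be the event that $I$ is disjoint from the active sets of all the $\widetilde Z_i$. By \eqref{eq:rare} and a union bound, $\Pr(\mathcal E)\ge1-ns\,q^{-2r^2}$.

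Condition on $\widetilde Z$, on all $(\widetilde Z_i,y_i)$, on the signs $\theta_a$ with $a\notin I$, and on the randomness of $\cA$. On $\mathcal E$, these determine $S$ and hence $f=\cA(S)$. The label $y$ and the signs $(\theta_a)_{a\in I}$ remain independent and uniform. So $(y\theta_a)_{a\in I}$ is independent of $y$, and it determines $x$. The conditional expectation of $f(x)y$ is therefore $0$, and that of $(f(x)-y)^2$ is at least $1$.

Thus the expected error, averaged over $\theta$, is at least $\Pr(\mathcal E)$. Some $\theta$ attains at least the average.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:params}}
\begin{proof}
Let $n=\lfloor N(d,L)/8\rfloor$. We may assume $n\ge1$. A maximal $1/(32J)$-separated subset of $\cW$ has at most $(1+64WJ)^p$ points. The corresponding class $\cN\subset\cF$ approximates every member of $\cF$ uniformly within $1/32$. The loss is $4$-Lipschitz in the prediction, so on each task some member of $\cN$ has error at most $5/8$.

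Apply Theorem~\ref{thm:main} with $\epsilon=1/8$ to empirical risk minimization over $\cN$. By (F6),
\[
\frac78\le\frac58+\sqrt{\frac{8\ln|\cN|}n},
\]
and so $\ln|\cN|\ge n/128$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}
\begin{proof}
Expand a generator $G$ into its Hermite components $G^{(j)}$. Then
\[
\sum_jj\,\E\|G^{(j)}(\xi)\|^2=\frac1d\,\E\|\nabla G(\xi)\|_F^2\le1 .
\]
For $k=\lceil64L^2\rceil$, the truncation of $G$ at degree $k$ is therefore within $1/(8L)$ of $G$ in $L^2$. It lies in the unit ball of a Euclidean space of dimension $D=d\binom{d+k}k$. Partition this ball into at most $(1+16L)^D$ cells of diameter at most $1/(4L)$. Two generators whose truncations share a cell are within $1/(2L)$ of each other in $L^2$.

Each task, together with a choice of its generators, determines a pair of cells. For each pair that occurs, select one such task, with generators $G'_{\pm1}$, and an $L$-Lipschitz $f':\R^d\to[-1,1]$ with error $0$ on it. On any task with the same pair of cells, $f'$ has error
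\[
\frac12\sum_{y=\pm1}\E\big(f'(G_y(\xi))-f'(G'_y(\xi))\big)^2\le\frac14 .
\]
The selected functions form a class $\cN$ with $\ln|\cN|\le2D\ln(1+16L)$. By (F6), empirical risk minimization over $\cN$ has expected error at most $1/2$ once $n\ge256D\ln(1+16L)=d^{O(L^2)}$.
\end{proof}

\section{Some basic facts on transport and concentration}\label{app:facts}

Facts (F1)--(F3) can be found in \citet{talagrand} and \citet{gl}.

\begin{itemize}
\item[(F1)] On an orthogonal sum of Euclidean spaces, $T(\mu_1\otimes\dots\otimes\mu_k)\le\max_jT(\mu_j)$.

\item[(F2)] If a map is $\Gamma$-Lipschitz on the support of $\mu$, the image of $\mu$ has transport constant at most $\Gamma^2T(\mu)$.

\item[(F3)] The standard Gaussian has $T=2$. Applying (F2) to its distribution function gives $T(\mathrm{Unif}[0,a])\le a^2/\pi$.

\item[(F4)] Suppose $\mu$ has bounded support, $T(\mu)\le\tau$, and $f$ is $1$-Lipschitz on the support. Then $\mu(|f-\E_\mu f|\ge t)\le2e^{-t^2/\tau}$. If $\mu'$ is $\mu$ conditioned on an event $G$ of probability at least $1/2$, then $\mu'(|f-\E_{\mu'}f|\ge t)\le2e^{-t^2/(8\tau)}$.

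This is the argument of \citet{marton}. For every event $E$ we have $\Was_1(\mu(\cdot\mid E),\mu)\le\sqrt{\tau\ln(1/\mu(E))}$. Taking $E=\{f\ge\E_\mu f+t\}$, and likewise for $-f$, gives the first bound. For the second, take $E=G\cap\{f\ge\E_{\mu'}f+t\}$. The triangle inequality gives $t\le\Was_1(\mu(\cdot\mid E),\mu')\le2\sqrt{\tau\ln(2/\mu'(E))}$. The two-sided tail is therefore at most $\min\{1,4e^{-t^2/(4\tau)}\}\le2e^{-t^2/(8\tau)}$.

\item[(F5)] For $k\le d$, all singular values of a $d\times k$ matrix with independent $N(0,1)$ entries lie in $[\sqrt d-\sqrt k-t,\ \sqrt d+\sqrt k+t]$, except with probability at most $2e^{-t^2/2}$ \citep{ds}.

\item[(F6)] Let $\cN$ be a finite class of functions into $[-1,1]$, and let $\hat f$ minimize the empirical error over $\cN$ on $n$ samples. The losses lie in $[0,4]$, so Hoeffding's lemma and the maximal inequality for subgaussian variables give
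\[
\E\,\cL_\cD(\hat f)\le\min_{f\in\cN}\cL_\cD(f)+\sqrt{8\ln|\cN|/n}.
\]
\end{itemize}

\end{document}
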